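# When Output Feedback Meets MIMO Communication: The Exact Scope of the Majorization Condition under LTI Coding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Wang and Qiu proved that a continuous-time plant is stabilizable by state feedback through a MIMO transceiver exactly when the subchannel capacities satisfy a majorization condition. We determine when this remains true if only a noise-free output is measured. The plant has $n$ states and is strictly proper, stabilizable and detectable, with a pole in the open right half plane. The encoder and decoder are arbitrary finite-dimensional linear time-invariant (LTI) systems, and there are at least as many independent subchannels as inputs. Let $k$ be the largest geometric multiplicity of such a pole. We show that the majorization condition is always necessary. It is sufficient for all capacity vectors if and only if the system matrix has rank at least $n+k$ throughout the open right half plane. Nonminimum phase zeros thus cost nothing unless they lower the rank below this level, in which case we prove an explicit penalty. The results hold for both AWGN and fading subchannels. An example shows that, without the rank condition, the capacity region need not be polyhedral.

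**Keywords:** Networked stabilization, output feedback, coding/control co-design, majorization, nonminimum phase zeros.

## I. Introduction

A MIMO transceiver lets a designer choose how the unstable poles of a plant are shared among communication subchannels. Can the same freedom be used to avoid the zeros of the plant? This paper answers the question for continuous-time plants and LTI coding.

For a single input and state feedback, stabilization over an AWGN channel requires a capacity above the topological entropy [2]. For several inputs, the same bound applies to the total capacity if that capacity can be allocated freely [3]. Chen, Wang and Qiu [1] fixed the individual capacities and designed an encoder and a decoder instead. Their necessary and sufficient condition is a majorization relation between the capacities and the entropies of the cyclic subsystems. It assumes that the whole state is measured.

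Output feedback is harder. Even for a SISO plant, a nonminimum phase zero raises the required capacity [2]. Multivariable results include bounds for parallel Gaussian channels [4], conditions for two-input two-output plants [5], conditions under multiplicative noise [6], and designs with orthogonal coding matrices [7]. A discrete-time SISO plant with a MIMO transceiver is treated in [8]. The recent discrete-time results [9], [10] give the encoder both the state and the channel output, so zeros do not arise there. We know of no earlier characterization of the multivariable plants for which the condition of [1] survives output feedback.

We give such a characterization for the plants and LTI schemes specified in Section II.

1. The majorization condition is exact if and only if a rank condition on the system matrix holds (Theorem 1). State feedback is a special case, and many nonminimum phase plants also qualify.
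2. For every plant we obtain an outer bound with explicit zero penalties and a constructive inner bound (Theorem 2). We also find the exact region for every plant of normal rank one.
3. Under the rank condition, constant coding matrices as in [1] suffice if there are no imaginary poles and either the normal rank exceeds $k$ or there are exactly $k$ inputs (Theorem 3).

Several ingredients are borrowed. The mixing of demands by an isometry is from [1], and the scalar threshold is that of [2]. The role of pole and zero directions in all-pass factorizations is classical [11], as are squaring down [12] and loop transfer recovery [13]. Noiseless channel feedback is known to remove the zero penalty in a SISO loop [14]. No such feedback is available here.

Sections II and III contain the formulation and the tools. Sections IV and V treat AWGN and fading subchannels. Section VI gives examples, and Section VII concludes.

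## II. Problem Formulation

Let $\mathbb C_+$ denote the open right half plane. The plant is
$$\dot x=Ax+Bu,\qquad y=Cx,\qquad x\in\mathbb R^n,\ u\in\mathbb R^m .$$
We assume throughout that it is stabilizable and detectable and that $A$ has an eigenvalue in $\mathbb C_+$. Its transfer matrix $G(s)=C(sI-A)^{-1}B$ has normal rank $r$.

The loop is closed over $l\ge m$ subchannels by
$$q=E(s)y,\qquad p=q+d,\qquad u=R(s)p .$$
The encoder $E$ and the decoder $R$ are proper real finite-dimensional LTI systems. The controller may be part of either one.

The $d_i$ are independent white Gaussian noises with intensities $N_i>0$. The steady-state powers must satisfy $\mathbb E[q_i^2]<P_i$, and the capacities are $\mathfrak C_i=P_i/(2N_i)>0$. The plant is *stabilizable over the subchannels* if some pair $(E,R)$ makes the closed-loop state matrix Hurwitz and meets the power constraints. Constant diagonal scalings can be absorbed into $E$ and $R$, so we take $N_i=1$.

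In terms of realizations of $R$ and $E$, the cascade $EGR$ has the realization
$$
\mathcal A=\begin{bmatrix}A_R&0&0\\ BC_R&A&0\\0&B_EC&A_E\end{bmatrix},\quad
\mathcal B=\begin{bmatrix}B_R\\BD_R\\0\end{bmatrix},\quad
\mathcal C=\begin{bmatrix}0&D_EC&C_E\end{bmatrix}. \tag{1}
$$
The closed-loop matrix is $\mathcal A_c=\mathcal A+\mathcal B\mathcal C$, and the transfer matrix from $d$ to $q$ is $T=\mathcal C(sI-\mathcal A_c)^{-1}\mathcal B$. Write $\|\Phi\|_2^2=\frac1{2\pi}\int\|\Phi(\mathrm j\omega)\|_F^2\,d\omega$. The power constraints become
$$\tfrac12\|e_i'T\|_2^2<\mathfrak C_i,\qquad i=1,\dots,l. \tag{2}$$

Let $n_1(\lambda)\ge n_2(\lambda)\ge\cdots$ be the sizes of the Jordan blocks of $A$ at $\lambda$, padded with zeros. Let $\gamma(\lambda)$ be the number of these blocks. Define
$$k=\max_{\lambda\in\mathbb C_+}\gamma(\lambda),\qquad H_i=\sum_{\lambda\in\mathbb C_+}n_i(\lambda)\operatorname{Re}\lambda,\qquad H(A)=\sum_{i=1}^kH_i .$$
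The $H_i$ are the topological entropies of the cyclic subsystems. The condition of [1] is
$$(\mathfrak C_1,\dots,\mathfrak C_l)\prec^w(H_1,\dots,H_k,0,\dots,0). \tag{M}$$
Here $a\prec^w b$ means that, for every $j$, the sum of the $j$ smallest entries of $a$ strictly exceeds the corresponding sum for $b$.

The zeros enter through the function
$$\rho(z)=\operatorname{rank}\begin{bmatrix}A-zI&B\\C&0\end{bmatrix}-n ,$$
which equals $\operatorname{rank}G(z)$ whenever $z$ is not an eigenvalue of $A$.

## III. Preliminary

Let $\mathcal S$ be the ring of proper stable real rational functions and $\mathcal{RH}_2$ its strictly proper part. A matrix is *unimodular* if it and its inverse have entries in $\mathcal S$. For $\lambda\in\mathbb C_+$, put $b_\lambda(s)=(s-\lambda)/(s+\bar\lambda)$.

### A. Diagonal forms

A *diagonal form* of $G$ is an identity
$$U_1GU_2=\begin{bmatrix}\operatorname{diag}(g_1,\dots,g_r)&0\\0&0\end{bmatrix} \tag{3}$$
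with $U_1,U_2$ unimodular. One such form is the Smith–McMillan form over $\mathcal S$ [15]. In it, $g_i=\varepsilon_i/\psi_i$ with $\varepsilon_i,\psi_i\in\mathcal S$ coprime, $\varepsilon_i\mid\varepsilon_{i+1}$ and $\psi_{i+1}\mid\psi_i$.

For a stabilizable and detectable realization and $z\in\mathbb C_+$, two standard facts hold [15], [16]:

- $\psi_i$ vanishes at $z$ to order $n_i(z)$;
- $\rho(z)$ is the number of indices $i$ with $\varepsilon_i(z)\ne0$.

In particular, $k\le r\le m$, and coprimeness gives $\rho(z)\ge\gamma(z)$.

### B. Optimal complementary sensitivity

We use the following density property.

**(D)** *If $o\in\mathcal S$ has no zeros in $\mathbb C_+$, then every $f\in\mathcal{RH}_2$ is an $\mathcal H_2$ limit of functions $oh$ with $h\in\mathcal S$.*

To see this, take $h=f(s)/[o(s+\delta)(\delta s+1)^a]$, where $a$ is the relative degree of $o$. On the imaginary axis, $o(s)/o(s+\delta)$ stays uniformly bounded and tends to $1$ almost everywhere as $\delta\downarrow0$. Dominated convergence proves (D).

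Let $g=\varepsilon/\psi\neq0$ be a strictly proper scalar plant, with $\varepsilon,\psi\in\mathcal S$ coprime. Let $\alpha$ and $\beta$ be the products of the factors $b_\lambda$ over the poles and the zeros of $g$ in $\mathbb C_+$, respectively, counted with multiplicity. Let $\varphi$ be the sum of the principal parts of $1/(\alpha\beta)$ at the zeros of $\alpha$. Define the *demand*
$$\eta(g)=\tfrac12\|\varphi\|_2^2 .$$

If $\alpha=1$, then $\eta(g)=0$. If $\beta=1$, then $\varphi=1/\alpha-1$, and $\eta(g)$ is the sum of the poles in $\mathbb C_+$. If the only such pole is a simple pole $\lambda$, then $\eta(g)=\lambda/\beta(\lambda)^2$.

The next lemma is the threshold of [2], in a form that permits repeated and imaginary poles and zeros.

**Lemma 1.** *If $t\in\mathcal{RH}_2$ and both $t/\beta$ and $(1+t)/\alpha$ are stable, then $\frac12\|t\|_2^2\ge\eta(g)$. Moreover, $\eta(g)$ is the infimum of $\frac12\|cg/(1-cg)\|_2^2$ over the controllers $c$ that stabilize $g$.*

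*Proof.* The unstable poles of $t/(\alpha\beta)$ are zeros of $\alpha$, and $(1+t)/(\alpha\beta)$ is analytic at those points. Hence $t/(\alpha\beta)=-\varphi+f$ with $f\in\mathcal{RH}_2$. By orthogonality,
$$\|t\|_2^2=\|\varphi\|_2^2+\|f\|_2^2 .$$

By the Youla parametrization [15], the functions $cg/(1-cg)$ are $t_0+\varepsilon\psi h$ with $h\in\mathcal S$, and they satisfy the hypotheses above. Varying $h$ adds $oh$ to $f$, where $o=\varepsilon\psi/(\alpha\beta)$ has no zeros in $\mathbb C_+$. By (D), $\|f\|_2$ can be made arbitrarily small. ∎

### C. A lower bound for multivariable loops

For distinct $z,\lambda\in\mathbb C_+$, define
$$\Delta(z,\lambda)=\operatorname{Re}z\left(\frac1{|b_\lambda(z)|}-1\right)^2>0 .$$

**Lemma 2.** *Let $\Phi$ be a square matrix over $\mathcal{RH}_2$. Let $(K,\Lambda)$ be a real observable pair, with the spectrum of $\Lambda$ in $\mathbb C_+$, such that $(I+\Phi)K(sI-\Lambda)^{-1}$ is stable. For distinct $z,\lambda\in\mathbb C_+$, put*
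$$\mathcal U=K\ker(\Lambda-\lambda I)\cap\ker\Phi(z).$$
*Then $\frac12\|\Phi\|_2^2\ge\operatorname{tr}\Lambda+\Delta(z,\lambda)\dim\mathcal U$.*

*Proof.* The equation $\Lambda'X+X\Lambda=K'K$ has a solution $X>0$. After a change of basis we may therefore assume $\Lambda+\Lambda'=K'K$. Then
$$\Theta=I-K(sI+\Lambda')^{-1}K'$$
is stable and all-pass, with $\Theta^{-1}=I+K(sI-\Lambda)^{-1}K'$. The Gramians of the displayed realization equal $I$, so $\|\Theta^{-1}-I\|_2^2=\operatorname{tr}K'K=2\operatorname{tr}\Lambda$.

By hypothesis, $Z=(I+\Phi)\Theta^{-1}$ is stable, and $Z(\infty)=I$. Since $\Phi=(Z-\Theta^{-1})\Theta$, orthogonality gives
$$\|\Phi\|_2^2=2\operatorname{tr}\Lambda+\|Z-I\|_2^2\ge2\operatorname{tr}\Lambda+2\operatorname{Re}z\,\|Z(z)-I\|_F^2. \tag{4}$$
The last step is the Cauchy–Schwarz bound for point evaluation in $\mathcal H_2$.

Take $u=K\xi\in\mathcal U$ with $\Lambda\xi=\lambda\xi$. From $K'K\xi=(\lambda I+\Lambda')\xi$ we get $\Theta(\lambda)u=0$. The maximum principle, applied to $\Theta u/b_\lambda$, shows that $w=\Theta(z)u$ satisfies $|w|\le|b_\lambda(z)|\,|u|$.

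Also $Z(z)w=(I+\Phi(z))u=u$. Thus $u\mapsto w$ is injective on $\mathcal U$, and
$$|(Z(z)-I)w|\ge|u|-|w|\ge\big(|b_\lambda(z)|^{-1}-1\big)|w| .$$
Sum the squares over an orthonormal basis of $\Theta(z)\mathcal U$ and substitute in (4). ∎

### D. Majorization

The following lemma combines the Schur–Horn theorem with the standard description of weak majorization. See [17], or Lemmas 5 and 6 of [1].

**Lemma 3.** *If $(\mathfrak C_1,\dots,\mathfrak C_l)\prec^w(\eta_1,\dots,\eta_r,0,\dots,0)$, there is $U\in\mathbb R^{l\times r}$ with $U'U=I$ such that*
$$\{U\operatorname{diag}(\eta_1,\dots,\eta_r)U'\}_{ii}<\mathfrak C_i,\qquad i=1,\dots,l.$$

## IV. Stabilizability by Output Feedback: AWGN Subchannels

Our main result identifies the plants for which measuring $y$ in place of $x$ costs no capacity.

**Theorem 1.** *Under the assumptions of Section II, condition (M) is necessary for stabilizability over AWGN subchannels. Moreover, the following statements are equivalent.*

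*(a) $\rho(z)\ge k$ for every $z\in\mathbb C_+$.*

*(b) For every capacity vector, the plant is stabilizable over the subchannels if and only if (M) holds.*

*(c) The infimum of $\sum_i\mathfrak C_i$, over the capacity vectors that permit stabilization, is $H(A)$.*

We derive it from two bounds that do not require (a). Write $a_+=\max(a,0)$.

**Theorem 2.** *Under the assumptions of Section II, order the capacities so that $\mathfrak C_1\ge\dots\ge\mathfrak C_l$.*

*(i) If the plant is stabilizable over the subchannels, then for $j=1,\dots,k$ and all distinct $z,\lambda\in\mathbb C_+$,*
$$\sum_{i=j}^l\mathfrak C_i>\sum_{i=j}^kH_i+\big(\gamma(\lambda)-j+1-\rho(z)\big)_+\,\Delta(z,\lambda). \tag{5}$$

*(ii) The plant is stabilizable over the subchannels if, for some diagonal form (3),*
$$(\mathfrak C_1,\dots,\mathfrak C_l)\prec^w(\eta(g_1),\dots,\eta(g_r),0,\dots,0). \tag{6}$$

*Proof.* We begin with necessity. Fix a stabilizing pair $(E,R)$ that satisfies (2), and let $J=\{j,\dots,l\}$.

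*Step 1: the zeros bound the rank of $T$.* Fix $z\in\mathbb C_+$, and let $n_R$ be the order of the decoder. Consider the vectors $(x_R,x,d)$ that satisfy
$$(A_R-zI)x_R+B_Rd=0,\qquad \begin{bmatrix}A-zI&B\\C&0\end{bmatrix}\begin{bmatrix}x\\C_Rx_R+D_Rd\end{bmatrix}=0 .$$
There are $n_R+n+l$ unknowns and at most $n_R+n+\rho(z)$ independent equations. The solution space therefore has dimension at least $l-\rho(z)$.

For each solution, $\xi=(x_R,x,0)$ satisfies $(zI-\mathcal A)\xi=\mathcal Bd$ and $\mathcal C\xi=0$. Hence $\xi=(zI-\mathcal A_c)^{-1}\mathcal Bd$ and $T(z)d=0$. Since $d$ determines $\xi$, we obtain
$$\operatorname{rank}T(z)\le\rho(z). \tag{7}$$

*Step 2: the modes left to the subchannels in $J$.* Let $\mathcal C_0$ consist of the first $j-1$ rows of $\mathcal C$. Take the unobservable subspace of $(\mathcal C_0,\mathcal A)$, and let $\mathcal V$ be its part belonging to eigenvalues in $\mathbb C_+$. Choose a real basis matrix $V$ of $\mathcal V$, so that $\mathcal AV=V\Lambda$.

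The matrix $\mathcal A$ is block triangular with $A$ on its diagonal. Consequently, for $\lambda\in\mathbb C_+$ and every integer $a\ge0$,
$$\dim\ker(\mathcal A-\lambda I)^a\ge\dim\ker(A-\lambda I)^a=\sum_i\min(n_i(\lambda),a).$$
A vector $\xi$ in the kernel on the left lies in the complexification of $\mathcal V$ if $\mathcal C_0(\mathcal A-\lambda I)^b\xi=0$ for $0\le b<a$. These are at most $(j-1)a$ conditions.

Taking $a=n_j(\lambda)$ shows that $\lambda$ has algebraic multiplicity at least $\sum_{i\ge j}n_i(\lambda)$ in $\Lambda$. Taking $a=1$ bounds its geometric multiplicity. Thus
$$\operatorname{tr}\Lambda\ge\sum_{i=j}^kH_i,\qquad \dim\ker(\Lambda-\lambda I)\ge\gamma(\lambda)-j+1. \tag{8}$$

*Step 3: interpolation.* The pair $(\mathcal CV,\Lambda)$ is observable, since an unobservable eigenvector would give an unstable eigenvalue of $\mathcal A_c$. The identity $\mathcal B\mathcal CV=V(sI-\Lambda)-(sI-\mathcal A_c)V$ yields
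$$(I+T)\,\mathcal CV(sI-\Lambda)^{-1}=\mathcal C(sI-\mathcal A_c)^{-1}V, \tag{9}$$
and the right-hand side is stable.

The first $j-1$ rows of $\mathcal CV$ vanish. Let $K$ consist of its remaining rows, and let $\Phi=T_{JJ}$ be the principal submatrix of $T$ indexed by $J$. By (9), Lemma 2 applies to $\Phi$, $K$ and $\Lambda$.

By observability, $K$ is injective on $\ker(\Lambda-\lambda I)$. By (7), $\ker\Phi(z)$ has codimension at most $\rho(z)$. Together with (8), this gives
$$\dim\mathcal U\ge\gamma(\lambda)-j+1-\rho(z).$$
Finally, (2) gives $\sum_{i\in J}\mathfrak C_i>\frac12\|\Phi\|_2^2$. Lemma 2 and (8) now prove (5).

For sufficiency, suppose that (6) holds and take $U$ from Lemma 3. By Lemma 1, there are controllers $c_i$ stabilizing $g_i$ for which $t_i=c_ig_i/(1-c_ig_i)$ has $\frac12\|t_i\|_2^2$ arbitrarily close to $\eta(g_i)$. Set
$$E=U\operatorname{diag}(c_1,\dots,c_r)\begin{bmatrix}I_r&0\end{bmatrix}U_1,\qquad R=U_2\begin{bmatrix}I_r\\0\end{bmatrix}U', \tag{10}$$
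using minimal realizations of the factors.

Because $U_1$ and $U_2$ are unimodular, the cascade $U_1GU_2$ is stabilizable and detectable. Because $U'U=I$, its $i$th diagonal entry is in feedback with $c_i$. The closed-loop matrix is therefore Hurwitz.

Furthermore, $T=U\operatorname{diag}(t_1,\dots,t_r)U'$, so
$$\tfrac12\|e_i'T\|_2^2=\big\{U\operatorname{diag}\big(\tfrac12\|t_1\|_2^2,\dots,\tfrac12\|t_r\|_2^2\big)U'\big\}_{ii}.$$
For sufficiently good approximations, (2) holds. ∎

*Proof of Theorem 1.* Drop the last term in (5). Since all capacities are positive, the remaining inequalities are equivalent to (M). This proves necessity.

Assume (a), and use the Smith–McMillan form. For $i\le k$, the entry $g_i$ has no zeros in $\mathbb C_+$, so $\eta(g_i)=H_i$. For $i>k$, it has no poles in $\mathbb C_+$, so $\eta(g_i)=0$. Thus (6) coincides with (M), which proves (b).

Statement (b) implies (c), because $(H_1,\dots,H_k,0,\dots,0)+\delta(1,\dots,1)$ satisfies (M) for every $\delta>0$.

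Finally, suppose that $\rho(z)<k$ for some $z\in\mathbb C_+$. Choose $\lambda\in\mathbb C_+$ with $\gamma(\lambda)=k$. Then $z\ne\lambda$, since $\rho(\lambda)\ge k$. Inequality (5) with $j=1$ gives
$$\sum_{i=1}^l\mathfrak C_i>H(A)+(k-\rho(z))\,\Delta(z,\lambda)$$
for every stabilizing scheme. The added term is positive and independent of the scheme, so (c) fails. ∎

When $C=I$, we have $\rho(z)=\operatorname{rank}B\ge k$. Theorem 1 then recovers the condition of [1], and also shows that dynamic LTI coding cannot weaken it.

In general, (a) says that no entry of the Smith–McMillan form has both a pole and a zero in $\mathbb C_+$. The unstable poles need $k$ directions through the plant. Zeros are harmless as long as they leave that many directions open at every point of $\mathbb C_+$.

**Corollary 1.** *Suppose that $k=1$ and that no point of $\mathbb C_+$ is a common zero of all entries of $G$. Then the plant is stabilizable over the subchannels if and only if $\sum_i\mathfrak C_i>H(A)$.*

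*Proof.* The hypothesis says that $\varepsilon_1$ has no zeros in $\mathbb C_+$, which is (a). For $k=1$, (M) reduces to the stated inequality. ∎

A generic unstable plant with more than one input or output meets these hypotheses, even if it has nonminimum phase transmission zeros. The next corollary includes all SISO plants. A discrete-time SISO counterpart is studied in [8].

**Corollary 2.** *If $r=1$, the plant is stabilizable over the subchannels if and only if $\sum_i\mathfrak C_i>\eta(g_1)$, where $g_1$ is the nonzero entry of its Smith–McMillan form.*

*Proof.* Sufficiency follows from Theorem 2(ii). For necessity, put $t=\operatorname{tr}T$. Since $T$ has rank at most one, $\|t\|_2\le\|T\|_2$ and
$$1+t=\det(I+T)=\frac{\det(sI-\mathcal A)}{\det(sI-\mathcal A_c)} .$$
Hence $(1+t)/\alpha$ is stable.

Also $t=\operatorname{tr}(GW)$, where $W=RE(I-GRE)^{-1}$ is a stable closed-loop transfer matrix. By (3), $t$ equals $g_1$ times the $(1,1)$ entry of $U_2^{-1}WU_1^{-1}$. Hence $t/\beta$ is stable. Lemma 1 and (2) complete the proof. ∎

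When (a) fails, some inequalities of (M) may still be sharp. If poles and zeros are disjoint, we can say exactly which ones.

**Corollary 3.** *Suppose that no point of the closed right half plane is both a pole and a zero of $G$. Let $\rho_*=\min_{z\in\mathbb C_+}\rho(z)$ and $1\le j\le k$. Over the nonincreasing capacity vectors that permit stabilization, the infimum of $\sum_{i\ge j}\mathfrak C_i$ equals $\sum_{i\ge j}H_i$ if and only if $k-j+1\le\rho_*$.*

*Proof.* If $k-j+1>\rho_*$, apply (5) with $\gamma(\lambda)=k$ and $\rho(z)=\rho_*$.

Otherwise, choose a permutation $\sigma$ of $\{1,\dots,r\}$ with $\sigma(i)=i-j+1$ for $j\le i\le k$. Poles and zeros are disjoint, so $\operatorname{diag}(\varepsilon_{\sigma(i)}/\psi_i)$ has the same local pole and zero orders as $\operatorname{diag}(\varepsilon_i/\psi_i)$. The two matrices therefore have the same Smith–McMillan form, and the first gives a diagonal form of $G$.

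Its demands are $H_i$ for $i\ge j$. Apply Theorem 2(ii) with $\mathfrak C_i$ large for $i<j$ and $\mathfrak C_i=H_i+\delta$ for $i\ge j$, and let $\delta\downarrow0$. ∎

The decoder in (10) is dynamic. We next show that the architecture of [1] is often enough. A *constant transceiver* consists of constant matrices $E_0$ and $R$ with $RE_0=I_m$. It is used with a dynamic controller $F(s)$, so that $E=E_0F(s)$.

**Theorem 3.** *In addition to the assumptions of Section II, suppose that $A$ has no imaginary eigenvalues, that (a) holds, and that $r>k$ or $m=k$. Then the plant is stabilizable with a constant transceiver if and only if (M) holds.*

*Proof.* Necessity follows from Theorem 1. For sufficiency, choose $L$ with $A+LC$ Hurwitz and put $\tilde N=C(sI-A-LC)^{-1}B$. Output injection preserves the rank of the system matrix, so $\operatorname{rank}\tilde N(z)=\rho(z)$ on $\mathbb C_+$.

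*Step 1: selecting $k$ input directions.* We find $R_0\in\mathbb R^{m\times k}$ such that $[A|BR_0]$ is stabilizable and $\tilde N(z)R_0$ has rank $k$ on $\mathbb C_+$. If $m=k$, take $R_0=I$.

Suppose $r>k$. At a point $z$ where $\tilde N(z)$ has rank $r$, the complex matrices $R_0$ with $\operatorname{rank}\tilde N(z)R_0<k$ form an algebraic set of codimension $r-k+1\ge2$. As the single parameter $z$ varies, these sets sweep out a constructible set of codimension at least one.

Only finitely many points of $\mathbb C_+$ have $\rho(z)<r$. By (a), each of them excludes only a proper algebraic set of matrices $R_0$. So does the Hautus test at each unstable eigenvalue $\lambda$, because $\gamma(\lambda)\le k$.

All excluded matrices thus lie in the zero set of one nonzero polynomial. Choose a real $R_0$ outside that set, and put $B_0=BR_0$.

*Step 2: recovering a state feedback design.* Apply the sufficiency part of [1, Theorem 1] to the antistable part of $[A|B_0]$. It provides $F_0$ with $A+B_0F_0$ Hurwitz, and $E_1\in\mathbb R^{l\times k}$, $R_1\in\mathbb R^{k\times l}$ with $R_1E_1=I$, such that $E_1(M-I)R_1$ satisfies (2). Here
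$$M=I+F_0(sI-A-B_0F_0)^{-1}B_0 .$$

For a matrix $Q$ over $\mathcal S$, define the controller $v=F_1(s)y$ by
$$\dot{\hat x}=A\hat x+B_0v-L(y-C\hat x),\qquad v=F_0\hat x+Q(s)(y-C\hat x).$$
Use $q=E_1v$ and $u=R_0R_1p$. The error $e=x-\hat x$ obeys $\dot e=(A+LC)e+B_0R_1d$. The loop is stable, and
$$T=E_1\big[M(X+Q\tilde NR_0)-I\big]R_1,\qquad X=I-F_0(sI-A-LC)^{-1}B_0 .$$

The $k$ invariant factors of $\tilde NR_0$ have no zeros in $\mathbb C_+$. Applying (D) entrywise in its Smith form, we can make $\|X-I+Q\tilde NR_0\|_2$ arbitrarily small. Then $T$ is close to $E_1(M-I)R_1$ in $\mathcal H_2$, and (2) holds.

*Step 3: enforcing $RE_0=I_m$.* Complete $R_0$ to an invertible matrix $\Omega=[R_0\ \ R_0^c]$. Since $l\ge m$, there are $E_2$ and $R_2$ with $\begin{bmatrix}R_1\\R_2\end{bmatrix}[E_1\ \ E_2]=I_m$. Set
$$R=\Omega\begin{bmatrix}R_1\\\delta R_2\end{bmatrix},\qquad E_0=[E_1\ \ \delta^{-1}E_2]\,\Omega^{-1},\qquad F=R_0F_1 .$$
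Then $RE_0=I_m$ and $E_0F=E_1F_1$. The closed-loop matrix is that of Step 2, and its noise input matrix changes by $O(\delta)$. Thus (2) persists for small $\delta>0$. ∎

## V. Stabilizability by Output Feedback: Fading Subchannels

Now let $p_i=\kappa_iq_i$, where the $\kappa_i$ are independent white noises with means $\mu_i\ne0$ and intensities $\sigma_i^2>0$, interpreted in the Itô sense. As in [1], the capacities are $\mathfrak C_i=\mu_i^2/(2\sigma_i^2)$. The goal is mean-square stability of the closed loop. A constant transceiver is now normalized by $R\operatorname{diag}(\mu_i)E_0=I$.

**Theorem 4.** *A plant as in Section II is mean-square stabilizable by LTI coding over fading subchannels if and only if it is stabilizable over AWGN subchannels of the same capacities. The same equivalence holds for constant transceivers. Hence Theorems 1–3 and Corollaries 1–3 hold for fading subchannels under their respective hypotheses.*

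*Proof.* Absorb the means into $R$, so that $\mu_i=1$ and $\sigma_i^2=1/(2\mathfrak C_i)$. The closed loop is
$$d\xi=\mathcal A_c\xi\,dt+\sum_i\sigma_i\mathcal Be_ie_i'\mathcal C\xi\,dw_i .$$
By the mean-square small gain criterion (see [18] and [1, Lemma 7]), it is mean-square stable if and only if $\mathcal A_c$ is Hurwitz and the nonnegative matrix $W=[\sigma_j^2\|T_{ij}\|_2^2]$ has spectral radius below one.

The spectral radius condition holds exactly when $Wv<v$ entrywise for some positive vector $v$. With $P_i=v_i$ and $N_i=\sigma_i^2v_i$, this reads
$$\sum_j\|T_{ij}\|_2^2N_j<P_i,\qquad P_i/(2N_i)=\mathfrak C_i .$$
These are the power constraints for AWGN subchannels of capacities $\mathfrak C_i$. Constant diagonal rescaling of $E$ and $R$ shows that their feasibility depends only on the capacities. Such rescaling also preserves $RE_0=I$. ∎

## VI. Examples

All plants below are taken with minimal realizations.

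**Example 1 (a zero that costs nothing).** Let $l=2$ and
$$G=\operatorname{diag}\Big(\frac{s-2}{(s-1)(s+1)},\ \frac1{s+1}\Big).$$
Controlled as two separate loops, this plant needs $\mathfrak C_1>9$ by Lemma 1. Corollary 1 requires only $\mathfrak C_1+\mathfrak C_2>1$.

For an explicit design, choose a real unit vector $v$ with $v_i^2<\mathfrak C_i$, and set
$$q=v\,(4y_1-6y_2),\qquad u_1=u_2=v'p .$$
The loop is stable and $T=-2vv'/(s+1)$, so $\frac12\|e_i'T\|_2^2=v_i^2$. The second plant channel reveals the decoded signal to the encoder, and so acts as channel feedback.

**Example 2 (the penalty is attained).** Let $z>\lambda>0$ and $0\le a<k$. Take a diagonal plant with $a$ entries $1/(s-\lambda)$ and $k-a$ entries $b_z/(s-\lambda)$. Their demands are $\lambda$ and
$$\lambda\Big(\frac{z+\lambda}{z-\lambda}\Big)^2=\lambda+\Delta(z,\lambda),$$
respectively. Since $\rho(z)=a$, the inequalities (5) for this pair $(z,\lambda)$ coincide with (6). They give the exact region, so the penalty in (5) is attained for every $j$.

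**Example 3 (a dynamic decoder can be necessary).** Let
$$G=\frac{\big[(s-2)(s-4)\quad s-3\big]}{(s-1)(s+1)^2}.$$
Here $r=k=1<m$. By Corollary 1, any total capacity above $1$ suffices.

Now suppose that $R$ is constant. Let $\xi$ be a real eigenvector of $\mathcal A$ at $1$, and put $v=\mathcal C\xi$, which is nonzero by closed-loop stability. Every real combination of the two numerators takes opposite values at $2$ and $4$. Hence $G(z)Rv=0$ for some $z\in[2,4]$, and the calculation in Step 1 of Theorem 2 gives $T(z)v=0$.

Identity (9) holds with $V=\xi$ and $\Lambda=1$. Lemma 2 therefore gives
$$\sum_i\mathfrak C_i>1+\frac{4z}{(z-1)^2}\ge\frac{25}9 .$$
The hypothesis "$r>k$ or $m=k$" cannot be dropped from Theorem 3.

**Example 4 (a curved boundary).** Let $l=2$ and $G=\operatorname{diag}(1,b_2b_3)/(s-1)$. Then $k=2$ and $\rho(2)=\rho(3)=1$.

For any stabilizing design, (9) gives $T(1)=-I$, and (7) shows that $f=\det T/(b_2b_3)$ is stable. Thus $|f(1)|=6$. Apply Poisson's formula to $f(s)(s+1)^2/4$, followed by the Hadamard and Cauchy–Schwarz inequalities:
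$$6\le\frac1{4\pi}\int|f(\mathrm j\omega)|\,d\omega\le\tfrac12\|e_1'T\|_2\|e_2'T\|_2<\sqrt{\mathfrak C_1\mathfrak C_2}.$$

Conversely, for real unit vectors $v,w$, put
$$\Theta=\big(I+(b_2-1)vv'\big)\big(I+(b_3-1)ww'\big).$$
This all-pass matrix has Smith form $\operatorname{diag}(1,b_2b_3)$. Unimodular factors in the encoder and decoder therefore turn $G$ into $\Theta/(s-1)$.

Define
$$Y=-2\Theta(1)^{-1},\qquad T=\frac{Y\Theta}{s+1},\qquad Z=\frac{I+T}{b_1}.$$
Since $T(1)=-I$, the matrix $Z$ is stable. The Bézout identity $Zb_1-Y\Theta/(s+1)=I$ shows that $Z^{-1}Y$ stabilizes $\Theta/(s-1)$ with closed-loop transfer matrix $T$. The numbers $\frac12\|e_i'T\|_2^2$ are the squared row norms of $\Theta(1)^{-1}$.

As the angle between $v$ and $w$ increases from $0$ to $\pi/2$, the singular values of $\Theta(1)^{-1}$ move continuously from $(6,1)$ to $(3,2)$, with product $6$. Rotating $v$ and $w$ together makes these singular values the row norms. Hence the arc
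$$\mathfrak C_1\mathfrak C_2=36,\qquad 9\le\mathfrak C_1\le36,$$
lies on the boundary of the capacity region. No majorization condition with fixed demands can describe this region.

## VII. Conclusion

For the plants and LTI schemes of Section II, the majorization condition of [1] characterizes output feedback stabilizability exactly when the system matrix has rank at least $n+k$ on the open right half plane. This holds for both AWGN and fading subchannels. When the rank drops below that level, the total capacity must exceed the topological entropy by an explicit positive amount.

We have not determined the whole capacity region for every plant with $r\ge2$ that violates the rank condition. Theorem 2 bounds that region, and Example 4 shows that a full description must go beyond finitely many linear inequalities. Time-varying and nonlinear coding, which can be less demanding, are outside the scope of these results.

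## References

[1] W. Chen, S. Wang, and L. Qiu, "When MIMO control meets MIMO communication: A majorization condition for networked stabilizability," arXiv:1408.3500, 2014.

[2] J. H. Braslavsky, R. H. Middleton, and J. S. Freudenberg, "Feedback stabilization over signal-to-noise ratio constrained channels," *IEEE Trans. Automat. Contr.*, vol. 52, pp. 1391–1403, 2007.

[3] L. Qiu, G. Gu, and W. Chen, "Stabilization of networked multi-input systems with channel resource allocation," *IEEE Trans. Automat. Contr.*, vol. 58, pp. 554–568, 2013.

[4] Z. Shu and R. H. Middleton, "Stabilization over power-constrained parallel Gaussian channels," *IEEE Trans. Automat. Contr.*, vol. 56, pp. 1718–1724, 2011.

[5] F. J. Vargas, E. I. Silva, and J. Chen, "Stabilization of two-input two-output systems over SNR-constrained channels," *Automatica*, vol. 49, pp. 3133–3140, 2013.

[6] T. Qi, J. Chen, W. Su, and M. Fu, "Control under stochastic multiplicative uncertainties: Part I, fundamental conditions of stabilizability," *IEEE Trans. Automat. Contr.*, vol. 62, pp. 1269–1284, 2017.

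[7] "An equalization approach to feedback stabilization over fading channels," 2016, repository.lsu.edu/eecs_pubs/243.

[8] R. Srazhidinov, W. Chen, and L. Qiu, "Stabilizability of discrete-time SISO system using MIMO communication," in *Proc. 58th IEEE Conf. Decision Contr.*, 2019.

[9] B. Han, O. Sabag, V. Kostina, and B. Hassibi, "Coded Kalman filtering over MIMO Gaussian channels with feedback," arXiv:2406.17196, 2024.

[10] S. Jin, J. Li, S. Hara, and W. Chen, "Linear coding of LTI sources over vector Gaussian channels: A majorization approach," arXiv:2608.29511, 2026.

[11] J. Chen, "Sensitivity integral relations and design trade-offs in linear multivariable feedback systems," *IEEE Trans. Automat. Contr.*, vol. 40, 1995.

[12] A. Saberi and P. Sannuti, "Squaring down by static and dynamic compensators," *IEEE Trans. Automat. Contr.*, vol. 33, 1988.

[13] J. C. Doyle and G. Stein, "Robustness with observers," *IEEE Trans. Automat. Contr.*, vol. 24, 1979.

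[14] E. I. Silva, G. C. Goodwin, and D. E. Quevedo, "Control system design subject to SNR constraints," *Automatica*, vol. 46, 2010.

[15] M. Vidyasagar, *Control System Synthesis: A Factorization Approach*, MIT Press, 1985.

[16] T. Kailath, *Linear Systems*, Prentice-Hall, 1980.

[17] A. W. Marshall, I. Olkin, and B. C. Arnold, *Inequalities: Theory of Majorization and Its Applications*, 2nd ed., Springer, 2011.

[18] T. Damm, *Rational Matrix Equations in Stochastic Control*, Springer, 2004.
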